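# Secretary Problems with Random Number of Candidates: Exact Approximation Ratios and Sharp Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the secretary problem in which the number of candidates $N$ is drawn from a distribution $\mathbf p$, only relative ranks are observed, and the goal is to pick the best of the $N$ candidates.

When $\mathbf p$ is known, we prove that strategies accepting on at most $k$ intervals of time obtain a fraction $v_k$ of the optimal success probability, where $v_0=0$ and $v_k=e^{v_{k-1}-1}$. This is best possible for every $k$. The $1/e$ guarantee of Zhang and Jaillet is the case $k=1$, and $1-v_k\sim 2/k$.

When only samples of $N$ are available, we prove that $(1+o(1))\frac{\log(1/\delta)}{2e\,\epsilon^2}$ samples are necessary and sufficient to find an $\epsilon$-suboptimal strategy with probability $1-\delta$, as $\epsilon,\delta\to0$. Deterministic strategies need four times as many. Our sample bounds do not depend on the support of $\mathbf p$, which disproves a conjecture of Zhang and Jaillet.

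## 1. Introduction

Online selection rules are usually tuned to the length of their input. In practice this length is often uncertain, and the decision maker has only a forecast of it or a record of its past values. The secretary problem with a random number of candidates, introduced by Presman and Sonin (1973), isolates this difficulty. Its optimal strategy accepts a best-so-far candidate at times in a set $\Gamma$, which may consist of arbitrarily many intervals, called *islands*.

Zhang and Jaillet (2023) ask how much is lost by using a simple strategy, and how many samples of $N$ are needed to learn a good one. They give bounds for both questions. We determine the sharp answers.

a) Full information setting. The exact worst-case approximation ratio of strategies with $k$ islands is $v_k$, where
$$v_0=0,\qquad v_k=e^{v_{k-1}-1}.$$
The values $v_1,\dots,v_4$ are approximately $0.368,\ 0.531,\ 0.626,\ 0.688$.

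b) Sampling setting. For every $\mathbf p$, any $m\ge\frac{8}{\epsilon^2}\log\frac2\delta$ samples suffice for additive error $\epsilon$ and confidence $1-\delta$. As $\epsilon,\delta\to0$, the optimal number of samples is $(1+o(1))\frac{\log(1/\delta)}{2e\,\epsilon^2}$.

### 1.1. Comparison with previous work

The classical problem is treated by Gilbert and Mosteller (1966). For random $N$, we use the parameterization of strategies due to Abdel-Hamid, Bather and Trustrum (1982). To our knowledge, the bounds of Zhang and Jaillet (2023) are the best previously known in both of our settings.

**Full information.** Presman and Sonin (1973) characterize the optimal strategy and identify distributions for which one island suffices. Goldenshluger, Malinovsky and Zeevi (2020) give a general method for computing optimal rules, and Ano (2026) studies conditions under which threshold rules remain optimal with several selections.

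For arbitrary $\mathbf p$, Zhang and Jaillet (2023, Theorem 3.1) define a quantity $\theta(\mathbf p)$ such that a single threshold earns at least $\theta(\mathbf p)/e$ and no strategy earns more than $\theta(\mathbf p)$. Their examples make these two inequalities tight on different distributions, so they do not determine the ratio. Moreover, comparison with $\theta(\mathbf p)$ cannot prove a ratio above $1/e$ for any class of strategies, because the optimum itself can be close to $\theta(\mathbf p)/e$.

**Samples.** Suppose $\mathbb P[N>T]\le\epsilon/12$ with $T\ge2$. Zhang and Jaillet (2023, Theorem 4.1) prove that
$$\max\left\{\frac{36}{\epsilon}\log\frac{80\log T}{\epsilon\delta},\ \frac{8}{\epsilon^2}\log\frac{2400}{\epsilon^2\delta}\right\}$$
samples suffice. They also prove an $\Omega(1/\epsilon^2)$ lower bound and conjecture that $\Omega(\log\log T)$ samples are needed. We remove both $T$ and the factor $\log(1/\epsilon)$, and then find the leading constant. Our lower bound uses their two-point instances with a sharper testing argument.

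In different models, Jin, Kesselheim, Ma and Singla (2024) obtain horizon-independent sample bounds for prophet inequalities, and Paindaveine (2026) analyzes the plug-in rule for a last-success problem. In both, the horizon is known and the law of the observations is unknown.

**Statistical techniques.** It is well known that fractional decisions can reduce worst-case regret (Manski, 2009). Our regularizer is in the spirit of $Q$-aggregation (Lecué and Rigollet, 2014). Absorbing sampling error into a quadratic term is the offset idea of Liang, Rakhlin and Sridharan (2015).

### 1.2. Contribution

The results rest on three arguments.

- *Strategy simplicity.* We track the ratio $r$ between the value still to be collected and the optimal continuation value. A suitably placed island lowers this ratio to at most $1+\log r$. Hence $k$ islands exhaust an initial ratio of $v_k$.
- *Horizon-free learning.* As a function of the horizon, the success probability of any strategy is a mixture of indicators of intervals. It is therefore enough to learn the distribution function of $N$ uniformly.
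- *The sharp constant.* We add to the empirical objective a concave bonus for hedging between strategies. A pointwise inequality specific to the secretary problem bounds this bonus by essentially $1/(4e)$.

### 1.3. Notations

We write $\mathbb N=\{1,2,\dots\}$, $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$. Logarithms are natural. The set of distributions on $\mathbb N$ is $\Delta$. Given $m$ samples from $\mathbf p\in\Delta$, their empirical distribution is $\hat{\mathbf p}$. For a bounded function $f$ on $\mathbb N$, we put $Pf=\sum_np_nf(n)$ and $\hat Pf=\sum_n\hat p_nf(n)$.

## 2. Preliminary

### 2.1. Setup

Nature draws $N\sim\mathbf p$ and presents $N$ candidates in uniformly random order. The decision maker does not see $N$. Each candidate reveals its rank among those seen so far and must be accepted or rejected at once. At most one candidate is accepted, and success means that it is the best of all $N$. As in Zhang and Jaillet (2023), a *strategy* plays this game, and an *algorithm* turns information about $\mathbf p$ into a strategy.

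### 2.2. A parameterized family of strategies

Let $\mathcal S=[0,1]^{\mathbb N}$. If it has not yet stopped, the strategy $\mathbf q\in\mathcal S$ accepts a best-so-far candidate at time $i$ with probability $q_i$. It rejects all other candidates. We call $\mathbf q$ *deterministic* if it is the indicator of a set $\Gamma\subseteq\mathbb N$, and then identify it with $\Gamma$. Define
$$U_i=\prod_{l=1}^i\Big(1-\frac{q_l}{l}\Big),\qquad x_i=U_{i-1}\frac{q_i}{i},\qquad f_{\mathbf q}(n)=\frac1n\sum_{i=1}^n ix_i,$$
$$\lambda_i=\sum_{n\ge i}\frac{p_n}{n},\qquad g_i=i\lambda_i .$$
Note that $\sum_{j\le i}x_j=1-U_i\le1$ and that $\lambda_i$ is nonincreasing.

The success probability of $\mathbf q$ given $N=n$ is $f_{\mathbf q}(n)$, so its overall success probability is
$$A(\mathbf p,\mathbf q)=Pf_{\mathbf q}=\sum_{i\ge1}x_ig_i$$
(Abdel-Hamid et al., 1982). Every strategy is dominated by a member of $\mathcal S$, simultaneously for all $\mathbf p$ (Zhang and Jaillet, 2023, Lemma 2.1). The optimal success probability is thus $A^*(\mathbf p)=\sup_{\mathbf q\in\mathcal S}A(\mathbf p,\mathbf q)$.

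We need two standard facts, whose proofs are in Appendix A. The first concerns the continuation values
$$V_i=\sup\{A(\mathbf p,\mathbf q):q_1=\dots=q_i=0\},\qquad V_0=A^*(\mathbf p)>0.$$

**Lemma 2.1.** *We have $V_{i-1}=V_i+(g_i-V_i)^+/i$ and $V_i\downarrow0$. The set $\Gamma^*=\{i:g_i>V_i\}$ is an optimal strategy, and $g_i\ge V_{i-1}$ for $i\in\Gamma^*$.*

**Lemma 2.2.** *Let $A_n=\max_{\mathbf q}f_{\mathbf q}(n)$ and $M_n=\min\{\frac12,\frac1e+\frac1n\}$. Then $1/e\le A_n\le M_n$ for all $n\ge2$.*

## 3. Full information setting

Let $\mathcal S_k$ be the family of sets $\Gamma\subseteq\mathbb N$ that are unions of at most $k$ intervals. Extending the last interval to infinity never lowers the success probability. The best member of $\mathcal S_1$ can therefore be taken to be a single-threshold strategy.

**Theorem 3.1.** *For every $k\ge1$,*
$$\inf_{\mathbf p\in\Delta}\ \sup_{\Gamma\in\mathcal S_k}\frac{A(\mathbf p,\Gamma)}{A^*(\mathbf p)}=v_k .$$
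*For every $\mathbf p$, Algorithm 1 returns $\Gamma\in\mathcal S_k$ with $A(\mathbf p,\Gamma)\ge v_kA^*(\mathbf p)$. Moreover, $v_k\ge k/(k+2)$ and $k(1-v_k)\to2$.*

Thus $(2+o(1))/\eta$ islands are necessary and sufficient for a $(1-\eta)$-approximation as $\eta\to0$.

In the algorithm, $W_i$ is the value that must still be collected if no candidate has been accepted by time $i$.

> **Algorithm 1: Island selection**
>
> **Input:** $\mathbf p$ and $k$.
>
> Set $W_0=W_1=v_kV_0$. If $g_1\ge W_0$, return $\{1\}$. Otherwise set $t=1$ and $\Gamma=\emptyset$, and repeat the following round.
>
> 1. Let $a$ be the first element of $\Gamma^*$ after $t$. Let $u$ be the largest index with $t\le u<a$ and $g_u<W_t$. Set $W_i=W_t$ for $t<i\le u$.
> 2. For $i=u+1,u+2,\dots$, as long as $g_i\ge W_{i-1}$: add $i$ to $\Gamma$, set $W_i=\dfrac{iW_{i-1}-g_i}{i-1}$, and return $\Gamma$ if $W_i\le0$.
> 3. At the first $i>u$ with $g_i<W_{i-1}$, set $W_i=W_{i-1}$ and $t=i$.

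The proof of Theorem 3.1 is in Appendix B. The key point is that $g_i/i$ is nonincreasing, so $g_i$ cannot rise abruptly. If $W_t=rV_t$, then $g_i$ needs a time span of ratio at least $1/r$ to climb from $W_t$ to $V_t$. During this climb the algorithm collects value while the optimal strategy waits. The hard instances consist of many widely separated atoms, so that an island can exploit only one climb.

## 4. Sample setting

An algorithm now receives i.i.d. samples $N^{(1)},\dots,N^{(m)}$ from an unknown $\mathbf p$ and outputs $\hat{\mathbf q}\in\mathcal S$. We require that
$$\mathbb P\big[A^*(\mathbf p)-A(\mathbf p,\hat{\mathbf q})\le\epsilon\big]\ge1-\delta\qquad\text{for every }\mathbf p\in\Delta. \tag{1}$$
The probability is over the samples and any randomness of the algorithm. The coin flips of the strategy $\hat{\mathbf q}$ are averaged inside $A$.

Let $m^*(\epsilon,\delta)$ be the least $m$ for which some algorithm satisfies (1). Let $m^*_{\rm det}(\epsilon,\delta)$ be the same quantity when $\hat{\mathbf q}$ must be a deterministic strategy. Throughout, $L=\log(1/\delta)$. The proofs for this section are in Appendix C.

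### 4.1. Two properties of $A(\cdot,\cdot)$

The first property removes the dependence on the support of $\mathbf p$.

**Lemma 4.1.** *For every $\mathbf q\in\mathcal S$ there are weights $\mu_{ij}\ge0$, of total mass at most $1$, such that*
$$f_{\mathbf q}(n)=\sum_{1\le i\le j}\mu_{ij}\,\mathbf 1[i\le n\le j]\qquad\text{for all }n\in\mathbb N.$$

The second property determines the constant. Define
$$\ell_{\mathbf q}(n)=\frac{q_1}{n^2}+M_n\Big(f_{\mathbf q}(n)-\frac{q_1}{n}\Big),\qquad \psi_{\mathbf q}=\ell_{\mathbf q}-f_{\mathbf q}^2 .$$
One can read $\psi_{\mathbf q}(n)$ as an upper bound on the variance of $f_\Gamma(n)$ when $\mathbf q$ is written as a random deterministic strategy $\Gamma$.

**Lemma 4.2.** *For all $\mathbf q\in\mathcal S$ and $n\in\mathbb N$,*
$$0\le\psi_{\mathbf q}(n)\le\frac1{4e}+\Big(1-\frac1e\Big)\,q_1\Big(\frac1n-f_{\mathbf q}(n)\Big).$$

The function $1/n$ is the success probability of accepting the first candidate. The last term therefore has nonpositive expectation whenever $\mathbf q$ is optimal.

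### 4.2. Plug-in and hedged learning algorithms

A *plug-in strategy* is a deterministic maximizer of $A(\hat{\mathbf p},\cdot)$. Lemma 2.1 computes one by backward induction.

**Theorem 4.1.** *Let $0<\epsilon,\delta<1$ and $m\ge\frac8{\epsilon^2}\log\frac2\delta$. Then the plug-in strategy satisfies (1). Moreover, with probability at least $1-\delta$, Algorithm 1 applied to $\hat{\mathbf p}$ returns $\Gamma\in\mathcal S_k$ with $A(\mathbf p,\Gamma)\ge v_kA^*(\mathbf p)-\epsilon$.*

This disproves the conjectured $\Omega(\log\log T)$ lower bound. It is consistent with the fact that $\Omega(\log\log T)$ bits are needed to describe a good strategy (Zhang and Jaillet, 2023, Theorem 4.3), since one sample can carry many bits.

To reach the optimal constant, the algorithm must hedge between strategies that the data cannot separate.

> **Algorithm 2: Hedged learning**
>
> **Input:** $N^{(1)},\dots,N^{(m)}$ and $\delta$.
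>
> Set $\beta=\sqrt{2eL/m}$ and return $\hat{\mathbf q}\in\arg\max_{\mathbf q\in\mathcal S}\hat P\,[f_{\mathbf q}+\beta\psi_{\mathbf q}]$.

This is a concave quadratic program. Only the first $\bar n=\max_jN^{(j)}$ coordinates matter. As in Buchbinder, Jain and Singh (2014), the vectors $(x_1,\dots,x_{\bar n})$ arising from strategies form the polytope
$$x_i\ge0,\qquad ix_i\le1-\sum_{j<i}x_j\qquad(i\in[\bar n]). \tag{2}$$
One recovers a strategy by $q_i=ix_i/(1-\sum_{j<i}x_j)$, with $0/0=0$. Since $q_1=x_1$, both $f_{\mathbf q}$ and $\ell_{\mathbf q}$ are linear in $\mathbf x$.

**Theorem 4.2.** *Let $\mathbf p\in\Delta$, $L\ge1$ and $m\ge8eL$. With probability at least $1-\delta$,*
$$A^*(\mathbf p)-A(\mathbf p,\hat{\mathbf q})\le\sqrt{\frac{\alpha L}{m}}+\frac{27}{\sqrt m}+\frac{16L}{m},$$
*where $\alpha=\frac1{2e}$ for the output of Algorithm 2, and $\alpha=\frac2e$ for the plug-in strategy.*

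The constants $27$ and $16$ are not optimized, and for moderate $\delta$ Theorem 4.1 is numerically better.

### 4.3. Sample lower bound

Both values of $\alpha$ are optimal, already for distributions supported on two points.

**Theorem 4.3.** *There are absolute constants $C,\epsilon_0>0$ such that the following holds for $\epsilon\le\epsilon_0$ and $L\ge1$. Every algorithm satisfying (1) uses*
$$m\ge(1-C\epsilon)\,\frac{\alpha\,(L-4\sqrt L-\log4)}{\epsilon^2}$$
*samples, where $\alpha=\frac1{2e}$. If it outputs only deterministic strategies, the bound holds with $\alpha=\frac2e$.*

**Corollary 4.1.** *As $\epsilon,\delta\to0$, at any relative rate,*
$$m^*(\epsilon,\delta)=\big(1+O(\epsilon+L^{-1/2})\big)\frac{\log(1/\delta)}{2e\,\epsilon^2},\qquad m^*_{\rm det}(\epsilon,\delta)=\big(1+O(\epsilon+L^{-1/2})\big)\frac{2\log(1/\delta)}{e\,\epsilon^2}.$$

## 5. Conclusion

We have found the exact price of restricting a strategy to $k$ islands, and the first-order number of horizon samples needed to learn a near-optimal strategy. Neither depends on how large $N$ can be. We have not determined the leading constant of $m^*(\epsilon,\delta)$ when $\delta$ is fixed and only $\epsilon$ tends to zero. It would also be interesting to extend both results to several selections.

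## Appendix A. Proof of results in Section 2

**Proof of Lemma 2.1.** Optimizing first over $(q_j)_{j>i}$ gives
$$V_{i-1}=\max_{q_i\in[0,1]}\Big\{\frac{q_i}{i}g_i+\Big(1-\frac{q_i}{i}\Big)V_i\Big\},$$
which is the stated recursion. Since $g_j\le\mathbb P[N\ge j]$ and $\sum_jx_j\le1$, we have $V_i\le\mathbb P[N>i]\to0$.

Iterating the recursion along $\Gamma^*$ gives $V_0=A(\mathbf p,\Gamma^*\cap[t])+U_tV_t$. Letting $t\to\infty$ shows that $\Gamma^*$ is optimal. For $i\in\Gamma^*$, the value $V_{i-1}$ is a convex combination of $g_i$ and $V_i<g_i$, so $V_{i-1}\le g_i$. ∎

**Proof of Lemma 2.2.** The classical solution (Gilbert and Mosteller, 1966) is
$$A_n=\max_{1\le u<n}\frac un\sum_{j=u}^{n-1}\frac1j .$$
The bound $A_n\ge1/e$ is also classical; it is the fixed-horizon case of Zhang and Jaillet (2023, Theorem 3.1). For integers $1\le u<n$,
$$\sum_{j=u}^{n-1}\frac1j\le\frac1u+\log\frac nu. \tag{3}$$
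Together with $y\log(1/y)\le1/e$, this gives $A_n\le1/n+1/e$.

The sum $\sum_{j=u}^{n-1}(u/j-1/2)$ has at most $u$ positive terms, each at most $1/2$. Hence $\sum_{j=u}^{n-1}u/j\le(n-u)/2+u/2=n/2$, and $A_n\le1/2$. ∎

## Appendix B. Proof of results in Section 3

**Proof of Theorem 3.1.** We first analyze Algorithm 1. If $g_1\ge W_0$, then $A(\mathbf p,\{1\})=g_1\ge v_kV_0$, as required. Assume from now on that $g_1<W_0$. Since $0<v_k<1$, we have $g_1<V_0$, so $1\notin\Gamma^*$ and $V_1=V_0$.

**Step 1: the algorithm terminates and collects $W_0$.** The sequence $W_i$ is nonincreasing, because $i$ enters $\Gamma$ only if $g_i\ge W_{i-1}$. Put $D_i=V_i-W_i$. We show by induction that the rounds are well defined and that $D_i\ge D_{i-1}>0$ for every processed index $i$. This holds for $i=1$.

At the start of a round, $g_t<W_t$ and $0<W_t<V_t$. As $V_t>0$ and $V_i\to0$, the set $\Gamma^*$ has an element after $t$. Thus $a$ exists, and $u$ exists because $t$ itself qualifies.

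If $i\notin\Gamma^*$, then $V_i=V_{i-1}$, so $D_i\ge D_{i-1}$.

If $i\in\Gamma^*$, then $g_i\ge V_{i-1}>W_{i-1}$, so $i$ does not end a round in line 3. It is not skipped in line 1 either, by the choice of $a$. Hence $i\in\Gamma$. Subtracting the recursions for $V$ and $W$ gives
$$D_i=\frac{i}{i-1}D_{i-1}\qquad(i\in\Gamma^*). \tag{4}$$
This completes the induction.

Now $W_i\le V_i-D_0$ and $V_i\to0$. The algorithm therefore stops at a finite index $\tau$ with $W_\tau\le0$. We have $W_{i-1}=g_i/i+(1-1/i)W_i$ for $i\in\Gamma$, and $W_{i-1}=W_i$ for all other $i\le\tau$. Iterating,
$$v_kV_0=W_0=A(\mathbf p,\Gamma)+U_\tau W_\tau\le A(\mathbf p,\Gamma).$$

**Step 2: there are at most $k$ rounds.** Consider a round that starts at $t$ and is followed by another, starting at $t'$. Let $V=V_t$, $r=W_t/V_t\in(0,1)$ and $r'=W_{t'}/V_{t'}$. We claim that
$$r'\le1+\log r. \tag{5}$$

By the choice of $a$, we have $V_{a-1}=V\le g_a$. By the choice of $u$, we have $g_i\ge W_t\ge W_{i-1}$ for $u<i\le a$. All these indices thus enter $\Gamma$, and $t'>a$.

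Since $\lambda$ is nonincreasing, $g_i\ge ig_a/a\ge iV/a$ for $i\le a$. In particular, $uV/a\le g_u<rV$. So $j=\lfloor ra\rfloor$ satisfies $1\le u\le j\le a-1$. For $j<i\le a-1$, the update of $W$ gives
$$\frac{W_i}{i}=\frac{W_{i-1}}{i-1}-\frac{g_i}{i(i-1)}\le\frac{W_{i-1}}{i-1}-\frac{V}{a(i-1)}.$$
Summing and using $W_j\le rV$, we obtain
$$\frac{W_{a-1}}{a-1}\le\frac{rV}{j}-\frac Va\sum_{l=j}^{a-2}\frac1l .$$
By (4),
$$D_a=\frac{a}{a-1}(V-W_{a-1})\ge V\Big(1-\frac{ra}{j}+\sum_{l=j}^{a-1}\frac1l\Big)=V\int_{ra}^{a}\frac{dy}{\lfloor y\rfloor}\ge V\log\frac1r .$$
As $D$ is nondecreasing and $V_{t'}\le V$, it follows that
$$1-r'=\frac{D_{t'}}{V_{t'}}\ge\frac{D_a}{V}\ge\log\frac1r.$$
This proves (5).

The first round starts with ratio $v_k$, and $1+\log v_l=v_{l-1}$. By (5), a $(k+1)$-th round would start with ratio at most $v_0=0$, which is impossible. Each round adds one interval, so $\Gamma\in\mathcal S_k$.

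**Step 3: the ratio cannot be improved.** Fix an integer $R\ge2$ and let $J=R^2$. Put $p_{R^j}=c(1-1/R)$ for $1\le j<J$ and $p_{R^J}=c$, where $c$ makes the total mass $1$. Let $n(i)$ be the smallest of $R,R^2,\dots$ that is at least $i$. Telescoping gives $\lambda_i=c/n(i)$ for $i\le R^J$, and $\lambda_i=0$ afterwards. In particular, $g_i\le c$ for all $i$.

Consider the strategy that accepts on the disjoint intervals $(R^j-R^{j-1},R^j]$, $j\in[J]$. On each of them $g_i\ge c(1-1/R)$, and each multiplies $U$ by $1-1/R$. Therefore
$$A^*(\mathbf p)\ge c\,(1-1/R)\,(1-e^{-R}). \tag{6}$$

Let $B_k=\sup_{\Gamma\in\mathcal S_k}A(\mathbf p,\Gamma)/c$, so that $B_0=0$ and $0\le B_k\le1$. We claim that
$$B_k\le e^{B_{k-1}-1}+\xi_R,\qquad\text{where }\xi_R=\frac{2+\log R}{R-1}. \tag{7}$$
Let a nonempty $\Gamma\in\mathcal S_k$ have first island $\{u+1,\dots,b\}$, where $b=\infty$ is allowed. If $u=0$, then $A(\mathbf p,\Gamma)/c=1/R\le\xi_R$. If $u\ge1$, then
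$$\frac{A(\mathbf p,\Gamma)}{c}\le\sum_{i=u+1}^{b}\frac{u}{(i-1)\,n(i)}+\frac ub\,B_{k-1}.$$
Put $n=n(u+1)$ and $y=u/\min\{b,n\}\in(0,1)$. We bound the right side in three parts.

- By (3), the terms with $i\le n$ sum to at most $\frac1n+\frac un\log\frac1y\le\frac1R+y\log\frac1y$.
- For each $l\ge1$, by (3) and $u<n$, the terms with $nR^{l-1}<i\le nR^l$ sum to at most $R^{-l}(1+\log R)$.
- The last term is at most $yB_{k-1}$.

Hence $A(\mathbf p,\Gamma)/c\le y\log(1/y)+yB_{k-1}+\xi_R$. The maximum over $y$ is attained at $y=e^{B_{k-1}-1}$, which gives (7).

The map $z\mapsto e^{z-1}$ is increasing and $1$-Lipschitz on $[0,1]$. By induction, (7) gives $B_k\le v_k+k\xi_R$. Dividing by (6) and letting $R\to\infty$ shows that the infimum in the theorem is at most $v_k$.

**Step 4: asymptotics.** Put $d_k=1-v_k$. Then
$$\frac1{d_k}=\frac1{1-e^{-d_{k-1}}}=\frac12+\frac12\coth\frac{d_{k-1}}2 .$$
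Since $\coth y\ge1/y$ for $y>0$, we get $1/d_k\ge1+k/2$, that is, $v_k\ge k/(k+2)$. Since $\coth y-1/y\to0$ as $y\downarrow0$, the increments of $1/d_k$ tend to $1/2$. Hence $kd_k\to2$. ∎

## Appendix C. Proof of results in Section 4

**Proof of Lemma 4.1.** For all $i,n\in\mathbb N$, telescoping gives
$$\frac in\,\mathbf 1[n\ge i]=\sum_{j\ge i}\frac{i}{j(j+1)}\mathbf 1[i\le n\le j],\qquad\sum_{j\ge i}\frac{i}{j(j+1)}=1 .$$
Take $\mu_{ij}=ix_i/(j(j+1))$ and use $\sum_ix_i\le1$. ∎

**Proof of Lemma 4.2.** Put $s=q_1$, $t=1-s$, $a=1/n$ and $M=M_n$. Let $b=f_{\mathbf q'}(n)$, where $\mathbf q'=(0,q_2,q_3,\dots)$. Then $f_{\mathbf q}(n)=sa+tb$. We have $b=0$ if $n=1$, and so $0\le b\le M$ for all $n$ by Lemma 2.2. With $d=b-a$,
$$\psi_{\mathbf q}(n)=sa^2+tMb-(sa+tb)^2=st\,d^2+tb(M-b)\ge0 .$$
Since $a-f_{\mathbf q}(n)=-td$, the upper bound is the statement that $Q\le1/(4e)$, where
$$Q:=st\Big(d^2+\Big(1-\frac1e\Big)d\Big)+tb(M-b)=\frac{st}{e}-st\Big(\frac1e-d\Big)(1+d)+tb(M-b).$$

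If $n=1$, then $d=-1$ and $b=0$, so $Q=st/e\le1/(4e)$.

If $n\ge2$, then $1/e-d\ge M-b\ge0$ and $1+d\ge b+1/2$. Hence
$$Q\le\frac{st}{e}+t(M-b)\Big(tb-\frac s2\Big).$$
If $tb\le s/2$, the last term is nonpositive and we are done. Otherwise, $M\le1/2$ and the AM–GM inequality bound it by
$$\Big(\frac t2-tb\Big)\Big(tb-\frac s2\Big)\le\frac{(t-s)^2}{16}\le\frac{(t-s)^2}{4e}.$$
Therefore $Q\le\big(4st+(t-s)^2\big)/(4e)=1/(4e)$. ∎

**Proof of Theorem 4.1.** Let $F$ and $\hat F$ be the distribution functions of $\mathbf p$ and $\hat{\mathbf p}$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that
$$\mathbb P[\|F-\hat F\|_\infty>y]\le2e^{-2my^2}\qquad(y>0).$$
Take $y=\epsilon/4$. With probability at least $1-\delta$, the masses that $\mathbf p$ and $\hat{\mathbf p}$ give to any interval differ by at most $\epsilon/2$. By Lemma 4.1, on this event $|A(\mathbf p,\mathbf q)-A(\hat{\mathbf p},\mathbf q)|\le\epsilon/2$ for all $\mathbf q$.

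So for $v\in[0,1]$, any $\mathbf q$ with $A(\hat{\mathbf p},\mathbf q)\ge vA^*(\hat{\mathbf p})$ satisfies $A(\mathbf p,\mathbf q)\ge vA^*(\mathbf p)-\epsilon$. Apply this with $v=1$, and with $v=v_k$ using Theorem 3.1. ∎

The proof of Theorem 4.2 combines one deterministic and one probabilistic lemma.

**Lemma C.1.** *Let $0<\beta\le1/2$, and let $\hat{\mathbf q}$ maximize $\hat P[f_{\mathbf q}+\beta\psi_{\mathbf q}]$. Then for every $\mathbf q\in\mathcal S$,*
$$\hat P\big[(f_{\mathbf q}-f_{\hat{\mathbf q}})+\beta(f_{\mathbf q}-f_{\hat{\mathbf q}})^2\big]\le\frac{\beta}{4e}+\frac{\beta^2}{2e}.$$

*Proof.* Write $f,\ell$ for the functions of $\mathbf q$, and $\hat f,\hat\ell,\hat\psi$ for those of $\hat{\mathbf q}$. In the polytope (2), the derivative of the objective at $\hat{\mathbf q}$ in the direction of $\mathbf q$ is nonpositive:
$$\hat P\big[f-\hat f+\beta\big(\ell-\hat\ell-2\hat f(f-\hat f)\big)\big]\le0 .$$
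By Lemma 4.2, $\ell\ge f^2$. Also $\hat\ell=\hat f^2+\hat\psi$. Substituting,
$$\hat P\big[f-\hat f+\beta(f-\hat f)^2\big]\le\beta\hat P\hat\psi . \tag{8}$$
Apply (8) to a strategy with $q_1=1$, whose success function is $a(n)=1/n$. This gives $\hat P[a-\hat f]\le\beta\hat P\hat\psi$. Averaging Lemma 4.2 over the sample then yields
$$\hat P\hat\psi\le\frac1{4e}+\beta\hat P\hat\psi,\qquad\text{so}\qquad\hat P\hat\psi\le\frac{1}{4e(1-\beta)}\le\frac{1+2\beta}{4e}.$$
Insert this in (8). ∎

We use Bousquet's inequality (Bousquet, 2002, Theorem 2.3) in the following rescaled form. Let $\Phi$ be a countable class of functions with $|\phi-P\phi|\le2$ and $\operatorname{Var}_P\phi\le\sigma^2$. Let $Z=\sup_{\phi\in\Phi}(P-\hat P)\phi$. Then for $y>0$, with probability at least $1-e^{-y}$,
$$Z\le\mathbb EZ+\sqrt{\frac{2y(\sigma^2+4\,\mathbb EZ)}{m}}+\frac{2y}{3m}. \tag{9}$$
Countability is no restriction here, because every class of real functions on $\mathbb N$ has a countable subclass that is dense for pointwise convergence.

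**Lemma C.2.** *Let $L\ge1$, $m\ge8eL$ and $\sqrt{L/m}\le\beta\le\sqrt{2eL/m}$. Put $h_{\mathbf q}=f_{\Gamma^*}-f_{\mathbf q}$, where $\Gamma^*$ is optimal for $\mathbf p$. With probability at least $1-\delta$, for all $\mathbf q\in\mathcal S$,*
$$Ph_{\mathbf q}\le\hat P[h_{\mathbf q}+\beta h_{\mathbf q}^2]+\frac{L}{2\beta m}+\frac{27}{\sqrt m}+\frac{15L}{m}.$$

*Proof.* Put $\phi_{\mathbf q}=h_{\mathbf q}+\beta h_{\mathbf q}^2$. We have $|h_{\mathbf q}|\le1$ and $\beta\le1/2$. On $[-1,1]$, the map $z\mapsto z+\beta z^2$ is $2$-Lipschitz, and its range has length $2$.

We first bound the expected supremum. Let $\zeta_1,\dots,\zeta_m$ be independent uniform signs. Symmetrization and the contraction principle (Boucheron, Lugosi and Massart, 2013, Chapter 11) give
$$\mathbb E\sup_{\mathbf q}(P-\hat P)\phi_{\mathbf q}\le\frac2m\mathbb E\sup_{\mathbf q}\sum_j\zeta_j\phi_{\mathbf q}(N^{(j)})\le\frac4m\mathbb E\sup_{\mathbf q}\sum_j\zeta_jh_{\mathbf q}(N^{(j)}).$$
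In the last expression we may replace $h_{\mathbf q}$ by $f_{\mathbf q}$, since $f_{\Gamma^*}$ is fixed and the signs are symmetric.

Condition on the samples, sort them, and let $S_0=0,S_1,\dots,S_m$ be the partial sums of the corresponding signs. The sum of the signs of the samples in any interval is a difference of two partial sums. By Lemma 4.1, the supremum is thus at most $\max_lS_l-\min_lS_l$. The reflection principle gives $\mathbb E\max_lS_l\le\mathbb E|S_m|\le\sqrt m$. Hence
$$\mathbb E\sup_{\mathbf q}(P-\hat P)\phi_{\mathbf q}\le\frac8{\sqrt m}. \tag{10}$$

Next we group the strategies by second moment. Let $J=\lceil\sqrt L\rceil$. For $j\in[J]$, define
$$Z_j=\sup\{(P-\hat P)\phi_{\mathbf q}:Ph_{\mathbf q}^2\le j/J\}.$$
Each of these classes contains $\mathbf q=\Gamma^*$, so $Z_j\ge0$. On the $j$-th class,
$$\operatorname{Var}_P\phi_{\mathbf q}\le(1+\beta)^2\frac jJ\le\frac jJ+\frac{5\beta}2 .$$
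Apply (9) with $y=L+\log J\le L+\sqrt L\le2L$. Use (10) and the inequality $\sqrt{2yw/m}\le\beta w+y/(2\beta m)$ for $w\ge0$. By a union bound, with probability at least $1-\delta$, every $j\in[J]$ satisfies
$$Z_j\le\frac8{\sqrt m}+\beta\Big(\frac jJ+\frac{5\beta}2+\frac{32}{\sqrt m}\Big)+\frac{L+\sqrt L}{2\beta m}+\frac{4L}{3m}.$$
The assumptions on $\beta$ give
$$\frac\beta J\le\frac{2.4}{\sqrt m},\qquad32\beta\le16,\qquad\frac{\sqrt L}{2\beta m}\le\frac{0.5}{\sqrt m},\qquad\frac{5\beta^2}{2}\le\frac{5eL}{m}.$$
Since $8+2.4+16+0.5<27$ and $5e+4/3<15$, we obtain
$$Z_j\le\beta\,\frac{j-1}{J}+\frac{L}{2\beta m}+\frac{27}{\sqrt m}+\frac{15L}{m}.$$
Given $\mathbf q$, choose $j$ with $(j-1)/J\le Ph_{\mathbf q}^2\le j/J$. Then
$$Ph_{\mathbf q}=P\phi_{\mathbf q}-\beta Ph_{\mathbf q}^2\le\hat P\phi_{\mathbf q}+Z_j-\beta\,\frac{j-1}{J},$$
and the lemma follows. ∎

**Proof of Theorem 4.2.** Let $h=h_{\hat{\mathbf q}}$, so that $Ph=A^*(\mathbf p)-A(\mathbf p,\hat{\mathbf q})$.

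*Algorithm 2.* Here $\beta^2=2eL/m$. Lemma C.1 with $\mathbf q=\Gamma^*$ gives $\hat P[h+\beta h^2]\le\beta/(4e)+L/m$. Also $L/(2\beta m)=\beta/(4e)$. Since $\beta/(2e)=\sqrt{L/(2em)}$, Lemma C.2 gives the claim.

*Plug-in strategy.* Both $\Gamma^*$ and $\hat{\mathbf q}$ are deterministic. There are three cases.

- If both accept the first candidate, then $h=0$.
- If neither does, then $|h|\le1/2$ by Lemma 2.2.
- If exactly one does, then by Lemma 2.2 either $h$ or $-h$ takes all its values in $[-1/e,1]$. On this interval, $z^2\le1/e+(1-1/e)z$.

In each case there is a constant $\kappa\in[-1,1]$ with $h^2\le1/e+\kappa h$ pointwise. Empirical optimality gives $\hat Ph\le0$. So for $0<\beta\le1/2$,
$$\hat P[h+\beta h^2]\le\frac\beta e+(1+\kappa\beta)\hat Ph\le\frac\beta e .$$
Apply Lemma C.2 with $\beta=\sqrt{eL/(2m)}$, for which $\beta/e+L/(2\beta m)=\sqrt{2L/(em)}$. ∎

**Proof of Theorem 4.3.** Let $\epsilon$ be sufficiently small. All implied constants below are absolute. Put
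$$n=\lceil1/\epsilon\rceil\ge3,\qquad d=A_n-\frac1n,\qquad c=\frac d{1+d}.$$
By Lemma 2.2, $d>0$ and $d=1/e+O(\epsilon)$. Let $\mathbf w^s$ put mass $s$ on $1$ and mass $1-s$ on $n$.

**Step 1: reduction to testing.** Under $\mathbf w^s$, accepting the first candidate earns $a_1=s+(1-s)/n$. The best strategy that rejects it earns $a_0=(1-s)A_n$; indeed, $A_n>1/n$ implies that $A_n$ is attained with $q_1=0$. Thus
$$A(\mathbf w^s,\mathbf q)\le q_1a_1+(1-q_1)a_0,\qquad A^*(\mathbf w^s)=\max\{a_0,a_1\},\qquad a_1-a_0=(1+d)(s-c).$$
Set $\omega=1$ if the algorithm must output deterministic strategies, and $\omega=2$ otherwise. Let $\gamma=\omega\epsilon(1+\epsilon)/(1+d)$.

Under $s=c+\gamma$, the suboptimality of $\hat{\mathbf q}$ is at least $(1-\hat q_1)\,\omega\epsilon(1+\epsilon)$. Under $s=c-\gamma$, it is at least $\hat q_1\,\omega\epsilon(1+\epsilon)$. Recall that $\hat q_1\in\{0,1\}$ when $\omega=1$. For either value of $\omega$, the event $\{\hat q_1\le1/2\}$ is therefore a failure under $c+\gamma$, and its complement is a failure under $c-\gamma$.

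**Step 2: change of measure.** Let $\mathbb P_s$ be the joint law of the samples and the algorithm's randomness under $\mathbf w^s$. One of the two events above has $\mathbb P_c$-probability at least $1/2$. Call it $E$, and let $c'\in\{c-\gamma,c+\gamma\}$ be the parameter under which it is a failure. Then $\mathbb P_{c'}[E]\le\delta$.

Let $\Lambda=\log(d\mathbb P_c/d\mathbb P_{c'})$, a sum of $m$ i.i.d. terms. Under $\mathbb P_c$, its mean is $mK$, where
$$K=c\log\frac c{c'}+(1-c)\log\frac{1-c}{1-c'}=(1+O(\epsilon))\frac{\gamma^2}{2c(1-c)}=(1+O(\epsilon))\frac{e\,\omega^2\epsilon^2}{2}.$$
Here we used Taylor's theorem and $c(1-c)=d/(1+d)^2$. In both cases this says $K=(1+O(\epsilon))\epsilon^2/\alpha$. The variance of $\Lambda$ is
$$m\,c(1-c)\log^2\frac{c(1-c')}{c'(1-c)}=(2+O(\epsilon))\,mK\le4mK .$$
By Chebyshev's inequality, $\mathbb P_c[\Lambda>mK+4\sqrt{mK}]\le1/4$. Consequently,
$$\delta\ge\mathbb P_{c'}[E]=\mathbb E_c\big[e^{-\Lambda}\mathbf 1[E]\big]\ge\frac14\exp\big(-mK-4\sqrt{mK}\big).$$
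If $mK\le L$, this gives $mK\ge L-4\sqrt L-\log4$. If $mK>L$, the same inequality is trivial. Dividing by $K$ proves the theorem. ∎

**Proof of Corollary 4.1.** The lower bounds follow from Theorem 4.3. For the upper bounds, let $\epsilon\le1/(4e)$ and $L\ge1$, and put
$$\xi=\frac{27}{\sqrt{\alpha L}}+\frac{16\epsilon}{\alpha},\qquad m=\Big\lceil(1+\xi)^2\,\frac{\alpha L}{\epsilon^2}\Big\rceil .$$
Then $m\ge8eL$ and $\sqrt{\alpha L/m}\le\epsilon/(1+\xi)$. The bound in Theorem 4.2 equals
$$\sqrt{\frac{\alpha L}{m}}\left(1+\frac{27}{\sqrt{\alpha L}}+\frac{16}{\alpha}\sqrt{\frac{\alpha L}{m}}\right)\le\epsilon .$$
Since $\xi=O(\epsilon+L^{-1/2})$, the corollary follows. ∎

## References

Abdel-Hamid, A. R., Bather, J. A., and Trustrum, G. B. (1982). The secretary problem with an unknown number of candidates. *Journal of Applied Probability*, 19, 619–630.

Ano, K. (2026). Monotone multiple stopping and last-success problems. arXiv:2610.10237.

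Boucheron, S., Lugosi, G., and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Acad. Sci. Paris, Ser. I*, 334, 495–500.

Buchbinder, N., Jain, K., and Singh, M. (2014). Secretary problems via linear programming. *Mathematics of Operations Research*, 39, 190–206.

Gilbert, J. P., and Mosteller, F. (1966). Recognizing the maximum of a sequence. *Journal of the American Statistical Association*, 61, 35–73.

Goldenshluger, A., Malinovsky, Y., and Zeevi, A. (2020). A unified approach for solving sequential selection problems. *Probability Surveys*, 17. arXiv:1901.04183.

Jin, B., Kesselheim, T., Ma, W., and Singla, S. (2024). Sample complexity of posted pricing for a single item. *NeurIPS*.

Lecué, G., and Rigollet, P. (2014). Optimal learning with $Q$-aggregation. *Annals of Statistics*, 42, 211–224.

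Liang, T., Rakhlin, A., and Sridharan, K. (2015). Learning with square loss: Localization through offset Rademacher complexity. *COLT*.

Manski, C. F. (2009). Diversified treatment under ambiguity. *International Economic Review*, 50, 1013–1041.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, 18, 1269–1283.

Paindaveine, D. (2026). Stopping on the last success with unknown odds: Asymptotic minimax optimality of the plug-in rule. arXiv:2604.07183.

Presman, E. L., and Sonin, I. M. (1973). The best choice problem for a random number of objects. *Theory of Probability and Its Applications*, 17, 657–668.

Zhang, J., and Jaillet, P. (2023). Secretary problems with random number of candidates: How prior distributional information helps. arXiv:2310.07884. Theorem numbers refer to the revised version.
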